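\documentclass[12pt,a4paper]{article}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\textbf{#1.}\ }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\parindent 9mm
\title{Minimal Times of Exact Controllability and Exact Observability
under Regular Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mei and Peng proved, in the Banach space setting, that exact controllability and exact observability at a given time survive regular feedback perturbations of small gain. Such robustness makes the minimal time an upper semicontinuous function of the gain. We show that in this setting the minimal time obeys no other restriction. We construct one single-input single-output regular linear system, with a skew-adjoint generator on a Hilbert space, such that every upper semicontinuous function $\tau:\CC\to[0,\infty]$ is the closed-loop minimal control time of some bounded control operator with input space $L^q(0,1)$, provided that $q=1$ or $2<q\le\infty$. For the same system and $1<q\le 2$, the functions that occur are exactly the upper semicontinuous ones with values in $\{0,\infty\}$. Dual results hold for observation. For $q=1$ or $q>2$ we also determine the minimal times that bounded control operators can produce for a transport equation and a string with boundary feedback, on compact sets of gains for which the closed loop is reversible.
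\end{abstract}

\section{Introduction}

For a finite dimensional system $\dot x=(A+kBC)x+\Delta Bu$, controllability depends on the gain $k$ in a simple way. If the system is controllable for $k=0$, then by the Kalman rank condition it is controllable, in arbitrarily short time, for all but finitely many $k$. For partial differential equations with boundary feedback, $B$ and $C$ are unbounded, and the closed-loop generator $A^k$ is defined through the theory of well-posed and regular linear systems due to Salamon \cite{Salamon} and Weiss \cite{WeissA,WeissB}. Exact controllability may then require a positive time. We write $\tau(k)\in[0,\infty]$ for the infimum of the times at which $(A^k,\Delta B)$ is exactly controllable.

Small perturbations are well understood. Dolecki and Russell \cite{DR} treated bounded ones, and several unbounded classes were considered in \cite{BIM,MP2010}. Mei and Peng \cite[Theorems 3.2 and 3.6]{MP} dealt with regular perturbations, allowing the state, input and output spaces to be Banach spaces. They showed that exact controllability or exact observability at a time $t_0$ persists for all gains below a threshold $k_0$, which depends on $t_0$. Applied around each gain, such a result says that $\tau$ is upper semicontinuous.

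Several results without smallness suggest that much more could be true. Duprez and Olive \cite{DO} proved in Hilbert spaces that a compact perturbation either destroys exact controllability or leaves the minimal time unchanged. For a class of one-dimensional hyperbolic systems, Coron and Nguyen \cite{CN} obtained controllability in the optimal time for all coupling strengths outside a discrete set. Under a condition on the speeds, Hu and Olive \cite{HO} showed that the minimal time of exact controllability of such systems is independent of the internal coupling, and takes only finitely many values as the boundary coupling varies. One may therefore hope to improve \cite{MP} when the feedback loop is scalar, for instance by replacing small gains by generic gains, by choosing $k_0$ independently of $t_0$, or by bounding $\tau(k)$, when it is finite, in terms of $k$ and $\tau(0)$.

We show that none of these improvements is possible in the setting of \cite{MP}. We construct one regular linear system $(A,B,C,0)$, with scalar input and output and with $A$ skew-adjoint, for which every complex gain is admissible. The functions $\tau$ produced by the bounded control operators $\Delta B$ on $L^q(0,1)$ are then exactly
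\begin{itemize}
\item all upper semicontinuous functions $\CC\to[0,\infty]$, if $q=1$ or $2<q\le\infty$ (Theorem \ref{main});
\item all upper semicontinuous functions $\CC\to\{0,\infty\}$, if $1<q\le2$ (Theorem \ref{rigid}).
\end{itemize}
In particular, the gains that destroy exact controllability can form any closed set not containing $0$, even when all spaces are Hilbert spaces. Familiar equations behave similarly. For the transport equation on $(0,1)$ with $z(0,t)=\rho z(1,t)$, where $\rho$ ranges over a compact subset of $\CC\setminus\{0\}$, and for $q=1$ or $q>2$, the minimal times are exactly the upper semicontinuous functions with values in $[0,1)\cup\{\infty\}$ (Theorem \ref{loop}). In all these results the input space is infinite dimensional and $\Delta B$ is built from $\tau$.

The main difficulty is a conflict between two requirements. We use a very sparse spectrum, so that a scalar loop acts on each mode almost independently. But with Hilbert space outputs a sparse spectrum rules out positive finite minimal times, by Ingham-type inequalities; see Barhoumi, Komornik and Mehrenberger \cite{BKM}, who also realize a prescribed threshold when the spectrum has positive density. We resolve the conflict by constructing arbitrarily sparse spectra with a positive finite minimal time for outputs in $L^1$. The sensitivity of Ingham-type inequalities to the norm is familiar for scalar sums from the theory of coherent sets of frequencies \cite{Meyer}. Our construction combines Rosenthal's three-valued random variables \cite{Rosenthal}, the uncertainty argument of Donoho and Stark \cite{DS}, and tensor powers. We also use the classical compactness-uniqueness method, for which we refer to \cite{DO}.

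Section 2 collects the definitions and three auxiliary lemmas. Section 3 contains the two classification theorems, followed by the result for boundary systems and an example governed by the wave equation.

\section{Preliminaries}

All spaces are complex, inputs and outputs are square integrable in time, and the state space $X$ is a separable Hilbert space. We write $L^q=L^q(0,1)$ and regard $(0,1)$ as a probability space. For a generator $A$ of a semigroup $T$, let $R(z,A)$ be the resolvent and $A_{-1}$ the extension of $A$ to the extrapolation space $X_{-1}$. Let $C_\Lambda x=\lim_{z\to+\infty}CzR(z,A)x$ be the $\Lambda$-extension of $C$. The input, output and input-output maps of a system on $[0,t]$ are denoted by $\Phi(t)$, $\Psi(t)$ and $F(t)$. We need the following special case of the theory of regular systems.

\begin{theorem}\label{feedback}\cite{CW,WeissA,WeissB}
Let $B\in L(\CC,X_{-1})$ and $C\in L(D(A),\CC)$ be admissible for $A$, and put $r_z=R(z,A_{-1})B$. Suppose that a function $G$ on a right half-plane satisfies $G(z)-G(z')=C(r_z-r_{z'})$ and tends to $0$ uniformly as ${\rm Re}\,z\to+\infty$. Then $(A,B,C,0)$ generates a regular linear system with transfer function $G(z)=C_\Lambda r_z$, and every $k\in\CC$ is an admissible feedback. The operator $A^k=(A_{-1}+kBC_\Lambda)|_X$ generates a semigroup $T^k$, and
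\begin{align}
T^k(t)&=T(t)+k\Phi(t)(I-kF(t))^{-1}\Psi(t),\label{closedT}\\
R(z,A^k)&=R(z,A)+k(1-kG(z))^{-1}r_z\,CR(z,A)\quad\mbox{for large }{\rm Re}\,z.\label{closedR}
\end{align}
\end{theorem}

Let $U$ and $Y$ be Banach spaces, $\Delta B\in L(U,X)$ and $\Delta C\in L(X,Y)$. Since these operators are bounded, $(A,\Delta B,C,0)$ and $(A,B,\Delta C,0)$ are regular as well. Thus the regularity hypotheses of \cite[Theorems 3.2 and 3.6]{MP} hold, and the perturbed pairs considered there are $(A^k,\Delta B)$ and $(A^k,\Delta C)$. The first is {\it exactly controllable at} $t>0$ if $u\mapsto\int_0^tT^k(t-\sigma)\Delta Bu(\sigma)d\sigma$ maps $L^2(0,t;U)$ onto $X$. The second is {\it exactly observable at} $t$ if the output map $x\mapsto\Delta CT^k(\cdot)x$ is bounded below from $X$ to $L^2(0,t;Y)$.

\begin{definition}
Let $(A^k)_{k\in K}$, $K\subset\CC$, be a family of generators. The control time function of $\Delta B$ is
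$$\tau(k)=\inf\{t>0:(A^k,\Delta B)\mbox{ is exactly controllable at }t\},\qquad\inf\emptyset=\infty.$$
The observation time function of $\Delta C$ is defined likewise. We call $\tau$ an $L^q$-control time if it is the control time function of some $\Delta B\in L(L^q,X)$, and an $L^s$-observation time if it is the observation time function of some $\Delta C\in L(X,L^s)$.
\end{definition}

The families considered below satisfy two conditions.

(H1) The map $k\mapsto T^k(\sigma)$ is norm continuous, uniformly for $\sigma$ in bounded intervals.

(H2) There is an antiunitary involution $J$ of $X$ such that $T^k(\sigma)^*=JT^k(\sigma)J$ for all $k$ and $\sigma$.

\begin{lemma}\label{dual}
Assume (H1) and (H2).

(i) Every control or observation time function $\tau$ is upper semicontinuous, and the corresponding property holds at $t$ if and only if $t>\tau(k)$.

(ii) If $1<q<\infty$ and $1/q+1/s=1$, the $L^q$-control times are the $L^s$-observation times.

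(iii) Let $V\in L(X,L^2)$, and let $\tau$ be the observation time function of $V$ regarded as an operator into $L^1$. Then $\tau$ is an $L^s$-observation time for all $s\in[1,2)\cup\{\infty\}$ and an $L^q$-control time for all $q\in\{1\}\cup(2,\infty]$.
\end{lemma}
\begin{proof}
Exact observability at $t$ means that, for some $c>0$,
\begin{equation}\label{obs}
\int_0^tp(T^k(\sigma)x)^2d\sigma\ge c\|x\|^2,\qquad x\in X,
\end{equation}
where $p(x)=\|\Delta Cx\|$. An operator is onto if and only if its adjoint is bounded below. Hence, by (H2), exact controllability at $t$ is (\ref{obs}) with $p(x)=\sup_{\|u\|_U\le1}|\langle\Delta Bu,Jx\rangle|$. In both cases $p$ is a continuous seminorm, so (\ref{obs}) survives small changes of $k$ and of $t$. This gives (i).

Let $1<q\le\infty$ and $1/q+1/s=1$. The identity $\langle\Delta Bu,Jx\rangle=\int_0^1u\,\Delta Cx$ assigns to each $\Delta C\in L(X,L^s)$ an operator $\Delta B\in L(L^q,X)$ with the same $p$. For $q<\infty$ every $\Delta B$ arises in this way, which gives (ii).

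For $1\le s<2$, H\"older's inequality yields
$$\|f\|_{L^2(0,t;L^1)}\le\|f\|_{L^2(0,t;L^s)}\le\|f\|_{L^2(0,t;L^1)}^{2/s-1}\|f\|_{L^2(0,t;L^2)}^{2-2/s}.$$
So $V$ has the same time function for all these $s$, and (iii) follows for $s<2$ and $q>2$. For $s=\infty$, compose $V$ with an isometric embedding $L^1\to L^\infty$. For $q=1$, compose the control operator obtained for $q=3$ with a quotient map $L^1\to L^3$. These maps exist by separability, and they do not change $p$.
\end{proof}

We call a bounded operator $P$ from $X$ to a Banach space {\it essentially bounded below} if there is no weakly null sequence of unit vectors $x_n$ with $Px_n\to0$. The next lemma is the standard basis of compactness-uniqueness arguments.

\begin{lemma}\label{peetre}
This property is invariant under compact perturbations. It holds if $P$ is bounded below on a closed subspace of finite codimension, and it implies $\dim\ker P<\infty$. Moreover, $P$ is bounded below if and only if it is injective and essentially bounded below.
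\end{lemma}
\begin{proof}
Compact operators, in particular projections of finite rank, take weakly null sequences to norm null ones. An infinite dimensional kernel contains an orthonormal sequence. Finally, if $\|x_n\|=1$ and $Px_n\to0$, every weak limit point of $(x_n)$ lies in $\ker P$.
\end{proof}

For an integer $r\ge1$, a {\it variable of order} $r$ is a random variable that equals each of $\pm\sqrt r$ with probability $1/(2r)$ and vanishes otherwise. Variables of order $1$ are random signs. Independent variables of any orders are orthonormal in $L^2$. For independent $\xi_1,\dots,\xi_N$ of order $r$, we define a norm on $\CC^N$ by
$$[a]_r=\mathbb E\Big|\sum_ia_i\xi_i\Big|.$$
The following estimates are of the type introduced in \cite{Rosenthal}. They say that $[a]_r$ is small only when $a$ is concentrated on few coordinates.

\begin{lemma}\label{sparse}
(i) $[a]_r\le\min\{\|a\|_2,\,r^{-1/2}\|a\|_1\}$.

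(ii) $\|a\|_2\le2[a]_1$. For any $r$ and $a$, there is a set $E$ of at most $r$ indices such that $\|1_{E^c}a\|_2\le2[a]_r$.

(iii) If $Z_j$ are independent and symmetric with $\sum\mathbb E|Z_j|^2<\infty$, then $\sum_j(\mathbb E|Z_j|)^2\le4(\mathbb E|\sum_jZ_j|)^2$.
\end{lemma}
\begin{proof}
Part (i) follows from orthonormality and $\mathbb E|\xi_i|=r^{-1/2}$.

Suppose that $r\|a\|_\infty^2\le\|a\|_2^2$, which is automatic for $r=1$. Then $Z=\sum a_i\xi_i$ satisfies $\mathbb E|Z|^4\le3\|a\|_2^4+r\sum|a_i|^4\le4\|a\|_2^4$. Since $(\mathbb E|Z|^2)^3\le(\mathbb E|Z|)^2\,\mathbb E|Z|^4$, we get $\|a\|_2\le2[a]_r$. In general we may assume $r<N$. Let $E$ index the $r$ largest $|a_i|$, and form $a'$ by shrinking these entries to the modulus of the smallest of them, keeping their arguments. Then $r\|a'\|_\infty^2\le\|a'\|_2^2$, and $[a']_r\le[a]_r$ by symmetry and convexity. As $\|1_{E^c}a\|_2\le\|a'\|_2$, we obtain (ii).

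For (iii), insert independent random signs and apply (ii) conditionally. For finite sums this gives $2\mathbb E|\sum Z_j|\ge\mathbb E(\sum|Z_j|^2)^{1/2}\ge(\sum(\mathbb E|Z_j|)^2)^{1/2}$, and we pass to the limit.
\end{proof}

Finally, for $N\ge2$ the kernel $D_N(u)=N^{-1}\sum_{m=0}^{N-1}e^{2\pi imu}$ satisfies
\begin{equation}\label{dirichlet}
|D_N(u)|\le\min\Big\{1,\frac1{2N\dist(u,\mathbb Z)}\Big\},\qquad\sum_{l=0}^{N-1}|D_N(u+l/N)|\le c_0\log N,
\end{equation}
where $c_0$ is an absolute constant.

\section{Main Results}

We begin with finite dimensional unitary groups whose frequencies are extremely far apart, but which need one unit of time to be observed uniformly in the norms $[\cdot]_r$.

\begin{lemma}\label{block}
There are integers $N_d,r_d\ge1$ and Hermitian matrices $\Omega_d$ on $\CC^{N_d}$, $d=1,2,\dots$, with the following properties.

(i) The eigenvalues of $\Omega_d$ are simple, and their least gap $g_d$ satisfies $2^{-N_d}g_d\to\infty$.

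(ii) The functions
$$\kappa_d(t)=\min_{\|a\|_2=1}\int_0^t[e^{i\sigma\Omega_d}a]_{r_d}^2\,d\sigma$$
satisfy $\kappa_d(1)\to0$, and $\inf_d\kappa_d(t)>0$ for every $t>1$.
\end{lemma}
\begin{proof}
Fix an odd integer $\nu\ge3$ so large that, with $n=\nu^2$ and $\alpha=(1+2\pi)c_0\log n$, we have $\alpha^2<\nu$. On $\CC^n=\ell^2(\mathbb Z/n\mathbb Z)$, let $P$ and $Q$ be the Fourier multipliers with symbols $m$ and $Q_m$, $0\le m<n$, where $Q_m\in[0,2\pi)$ and $e^{iQ_m}=e^{2\pi im^2/n}$. Since $n$ is odd, the formula for Gauss sums shows that all entries of $e^{iQ}$ have modulus $1/\nu$.

Let $\delta_0$ be the first coordinate vector. By (\ref{dirichlet}), $\|e^{iuP}\delta_0\|_1\le c_0\log n$ for every real $u$. Also $\|e^{i\sigma Q}\delta_0\|_1\le1+\nu\|(e^{i\sigma Q}-I)\delta_0\|_2\le1+2\pi\nu\sigma$ for $\sigma\ge0$. Both operators are convolutions, so
\begin{equation}\label{l1}
\|e^{i(uP+\sigma Q)}\delta_0\|_1\le\alpha,\qquad u\in\mathbb R,\quad0\le\sigma\le1/\nu.
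\end{equation}

Put $N_d=n^d$, $r_d=(\nu^d-1)/2$ and $h_d=d+d2^{N_d}$. Define $\Omega_d$ on $(\CC^n)^{\otimes d}=\CC^{N_d}$ by
$$e^{i\sigma\Omega_d}=\bigotimes_{l=0}^{d-1}e^{i\sigma(2\pi h_dn^lP+Q)}.$$
Its eigenvalues are $2\pi h_d\sum_ln^lm_l+\sum_lQ_{m_l}$ with $0\le m_l<n$. Their gaps are at least $2\pi(h_d-d)$, which gives (i).

The $\ell^1$ norm is multiplicative on tensor products. Hence (\ref{l1}) and Lemma \ref{sparse}(i), applied to $a=\delta_0^{\otimes d}$, give
\begin{equation}\label{early}
\kappa_d(1/\nu)\le\alpha^{2d}/r_d\le3(\alpha^2/\nu)^d\to0.
\end{equation}
On the other hand, all entries of $W=e^{i\Omega_d}=(e^{iQ})^{\otimes d}$ have modulus $\nu^{-d}$. Given $a$, take the sets $E$ and $E'$ that Lemma \ref{sparse}(ii) provides for $a$ and $Wa$. The Hilbert--Schmidt norm of $1_{E'}W1_E$ is at most $r_d\nu^{-d}\le1/2$. Therefore
$$\|a\|_2=\|Wa\|_2\le\|1_{(E')^c}Wa\|_2+\|1_{E'}W1_Ea\|_2+\|1_{E^c}a\|_2\le2[Wa]_{r_d}+\tfrac12\|a\|_2+2[a]_{r_d},$$
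and so $\|a\|_2^2\le32([a]_{r_d}^2+[Wa]_{r_d}^2)$. Replacing $a$ by $e^{i\sigma\Omega_d}a$ and integrating over $0\le\sigma\le1$, we find $\kappa_d(2)\ge1/32$.

Each $\kappa_d$ is nondecreasing, $1$-Lipschitz, zero at $0$ and positive on $(0,\infty)$. By the Arzel\`a--Ascoli theorem we may pass to a subsequence along which $\kappa_d$ converges locally uniformly to a function $\kappa$. By (\ref{early}) and the lower bound, $t_*=\max\{t:\kappa(t)=0\}$ lies in $[1/\nu,2)$. Then $\kappa_d(t_*)\to0$, and $\inf_d\kappa_d(t)>0$ for $t>t_*$. It remains to replace $\Omega_d$ by $t_*\Omega_d$.
\end{proof}

We now assemble these matrices. Let $(\theta_j)_{j\ge1}$ list the positive rationals, each infinitely often. By Lemma \ref{block}(i) we can choose $d_j\ge j$ inductively so that
$$g_{d_j}/\theta_j\ge2^{N_{d_1}+\dots+N_{d_j}}.$$
On $H_j=\CC^{N_{d_j}}$ take the matrix $\theta_j^{-1}\Omega_{d_j}$ plus a real multiple of the identity, and let $\Omega$ be the direct sum of these matrices on $H=\bigoplus_jH_j$. We let the multiples grow so fast that the eigenvalues $\lambda_1<\lambda_2<\cdots$ of $\Omega$ satisfy $\lambda_1\ge1$ and $\lambda_{n+1}-\lambda_n\ge2^n$. Then
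\begin{equation}\label{gamma}
\sum_n\gamma_n^2<\infty,\qquad\mbox{where }\gamma_n^2=\sum_{m\ne n}|\lambda_m-\lambda_n|^{-2}.
\end{equation}
Write $S(\sigma)=e^{i\sigma\Omega}$, and $|a|_j=[a]_{r_{d_j}}$ for $a\in H_j$. By rescaling,
\begin{equation}\label{blind}
\min_{a\in H_j,\,\|a\|=1}\int_0^{\theta_j}|S(\sigma)a|_j^2d\sigma=\theta_j\kappa_{d_j}(1).
\end{equation}
If $\theta_j\le t'<t$, then $(0,t)$ contains at least $t'/(2\theta_j)$ disjoint intervals of length $\theta_jt/t'$. Since $S$ is unitary, it follows that
\begin{equation}\label{seen}
\int_0^t|S(\sigma)a|_j^2d\sigma\ge\frac{t'}2\inf_d\kappa_d(t/t')\,\|a\|^2,\qquad a\in H_j,\quad\theta_j\le t'<t.
\end{equation}

Fix an orthonormal eigenbasis $(e_n)$ of $\Omega$, and write $x_n=\langle x,e_n\rangle$ for $x\in H$. Note that the norms $|\cdot|_j$ refer to the standard bases of the $H_j$, and not to $(e_n)$. On $X=H\oplus H=H\otimes\CC^2$ define
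\begin{equation}\label{plant}
A(x,y)=(i\Omega x+y,\ i\Omega y-x),\qquad Bv=\Big(0,\ v\sum_ne_n\Big),\qquad C(x,y)=\sum_nx_n.
\end{equation}
The operator $A$, with domain $D(\Omega)\oplus D(\Omega)$, is skew-adjoint and has compact resolvent. We shall compare the closed loop with the model
$$\widetilde T^k(\sigma)=S(\sigma)\otimes e^{\sigma M_k},\qquad M_k=\begin{pmatrix}0&1\\k-1&0\end{pmatrix}.$$

\begin{lemma}\label{model}
The system (\ref{plant}) satisfies the hypotheses of Theorem \ref{feedback}, and the family $(T^k)_{k\in\CC}$ satisfies (H1) and (H2). For every bounded $\Delta C$, every $k$ and every $t>0$, the output maps of $\Delta C$ on $[0,t]$ for $T^k$ and for $\widetilde T^k$ differ by a compact operator.
\end{lemma}
\begin{proof}
We have $CT(\sigma)(x,y)=\sum_ne^{i\lambda_n\sigma}(x_n\cos\sigma+y_n\sin\sigma)$ on $D(A)$. Since the $\lambda_n$ are separated, Ingham's upper inequality $\int_0^t|\sum a_ne^{i\lambda_n\sigma}|^2d\sigma\le c_t\sum|a_n|^2$ holds \cite{Ingham}. So $C$ is admissible, and by duality so is $B$. With $z_n=z-i\lambda_n$, the $n$th component of $r_z$ is $(1,z_n)/(z_n^2+1)$. We may therefore take
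$$G(z)=\sum_n\frac1{(z-i\lambda_n)^2+1},$$
which is $O(1/{\rm Re}\,z)$ for ${\rm Re}\,z\ge2$.

Condition (H1) follows from (\ref{closedT}). Let $J(x,y)=(\bar y,\bar x)$, with conjugation in the basis $(e_n)$. Direct computation gives $JAJ=A^*$ and $CR(z,A)=\langle\,\cdot\,,Jr_z\rangle$. Thus (\ref{closedR}) yields $JR(z,A^k)J=R(z,A^k)^*$, which implies (H2).

By (\ref{closedR}), $D(A^k)\subset D(A)+\CC r_z$, so $C_\Lambda(x,y)=\sum x_n$ on $D(A^k)$. Take $\phi\in D(A^k)$ and let $(x(\sigma),y(\sigma))=T^k(\sigma)\phi$. Since $i\Omega x=\dot x-y$ is continuous in $H$, the series $\sum x_n(\sigma)$ converges locally uniformly. The functions $(\alpha_n,\beta_n)=e^{-i\lambda_n\sigma}(x_n,y_n)$ solve
$$\frac d{d\sigma}\binom{\alpha_n}{\beta_n}=M_k\binom{\alpha_n}{\beta_n}+k\binom01\sum_{m\ne n}e^{i(\lambda_m-\lambda_n)\sigma}\alpha_m.$$
In particular $\dot\alpha_m=\beta_m$, whence $\sum_m\|\alpha_m\|^2_{H^1(0,t)}=\int_0^t\|T^k(\sigma)\phi\|^2d\sigma$. Apply Duhamel's formula and integrate each term by parts once. The $n$th component of $(T^k(t)-\widetilde T^k(t))\phi$ is then bounded by
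$$c\sum_{m\ne n}\frac{\|\alpha_m\|_{H^1(0,t)}}{|\lambda_m-\lambda_n|}\le c'\gamma_n\|\phi\|,$$
with $c,c'$ independent of $n$ and $\phi$. By density and (\ref{gamma}), $T^k(t)-\widetilde T^k(t)$ is compact for every $t$. By dominated convergence, the difference of the output maps takes weakly null sequences to norm null ones, so it is compact.
\end{proof}

The system (\ref{plant}) is now fixed. Only $\Delta B$ and $\Delta C$ will depend on the function to be realized.

\begin{theorem}\label{main}
Let $(A^k)_{k\in\CC}$ be the closed-loop generators of (\ref{plant}). Let $q\in\{1\}\cup(2,\infty]$ and $s\in[1,2)\cup\{\infty\}$. For $\tau:\CC\to[0,\infty]$ the following are equivalent:

(a) $\tau$ is upper semicontinuous;

(b) there is $\Delta B\in L(L^q,X)$ such that, for all $k\in\CC$ and $t>0$, $(A^k,\Delta B)$ is exactly controllable at $t$ if and only if $t>\tau(k)$;

(c) there is $\Delta C\in L(X,L^s)$ such that, for all $k\in\CC$ and $t>0$, $(A^k,\Delta C)$ is exactly observable at $t$ if and only if $t>\tau(k)$.
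\end{theorem}
\begin{proof}
By Lemma \ref{dual} it suffices, given (a), to find an isometry $V:X\to L^2$ whose observation time function as an operator into $L^1$ is $\tau$. The output maps of an injective bounded operator are injective. So by Lemmas \ref{peetre} and \ref{model} we may replace $T^k$ by $\widetilde T^k$, which leaves each block $H_j\otimes\CC^2$ invariant.

\textbf{Step 1.} {\it Construction of $V$.} For rational $\theta>0$, let $E_\theta=\{k:\tau(k)\ge\theta\}$, and fix a countable dense subset $E_\theta^0$ of $E_\theta$. Call $j$ {\it active} if $E_{\theta_j}\ne\emptyset$. For active $j$ choose $k_j\in E^0_{\theta_j}$, in such a way that each pair $(\theta,k')$ with $k'\in E_\theta^0$ equals $(\theta_j,k_j)$ for infinitely many $j$. Choose $\zeta_j$ with $\zeta_j^2=k_j-1$, and complete
$$v_j=(1+|\zeta_j|^2)^{-1/2}\binom1{\zeta_j}$$
to an orthonormal basis $v_j,w_j$ of $\CC^2$. Then $M_{k_j}v_j=\zeta_jv_j$, and for every $k$,
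\begin{equation}\label{leak}
|\langle M_kv_j,w_j\rangle|=|\det(v_j,M_kv_j)|=\frac{|k-k_j|}{1+|k_j-1|}.
\end{equation}
On an active block define, in the standard coordinates of $H_j$,
$$V(a\otimes v_j+b\otimes w_j)=\sum_ia_i\xi_{j,i}+\sum_ib_i\varepsilon_{j,i},$$
where the $\xi_{j,i}$ have order $r_{d_j}$ and the $\varepsilon_{j,i}$ are random signs. On an inactive block, let $V$ take an orthonormal basis to random signs. All these variables are chosen independent, so $V$ is an isometry into $L^2$. If $\phi$ has block components $\phi_j$, with $\phi_j=a^j\otimes v_j+b^j\otimes w_j$ for active $j$, then Lemma \ref{sparse} gives
\begin{equation}\label{sum}
16\|V\phi\|_{L^1}^2\ge\sum_{j\ {\rm active}}\big(|a^j|_j^2+\|b^j\|^2\big)+\sum_{j\ {\rm inactive}}\|\phi_j\|^2.
\end{equation}

\textbf{Step 2.} {\it Exact observability fails at $t<\tau(k)$.} Take a rational $\theta\in(t,\tau(k))$ and $k'\in E_\theta^0$. If $(\theta_j,k_j)=(\theta,k')$, then
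$$\|V\widetilde T^{k'}(\sigma)(a\otimes v_j)\|_{L^1}=|e^{\zeta_j\sigma}|\,|S(\sigma)a|_j,\qquad|\zeta_j|=|k'-1|^{1/2}.$$
There are infinitely many such $j$, and $\kappa_{d_j}(1)\to0$. By (\ref{blind}), exact observability at $t$ fails for the gain $k'$. The gains for which it fails form a closed set, which therefore contains $E_\theta$, and in particular $k$.

\textbf{Step 3.} {\it Exact observability holds at $t>\tau(k)$.} Take $t'\in(\tau(k),t)$. By (a), there is $\delta>0$ such that $\tau(k')<t'$ whenever $|k'-k|<\delta$. All constants in this step are independent of $j$ and of the initial state. By (\ref{sum}) it suffices to obtain a uniform estimate on each block, and this is immediate for inactive blocks. For active $j$ write
$$(I\otimes e^{\sigma M_k})\phi_j=a(\sigma)\otimes v_j+b(\sigma)\otimes w_j,\qquad\eta^2=\int_0^t\big(|S(\sigma)a(\sigma)|_j^2+\|b(\sigma)\|^2\big)d\sigma.$$
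We must show that $a(0)$ and $b(0)$ are $O(\eta)$. We have
$$\dot a=\mu_{11}a+\mu_{12}b,\qquad\dot b=\mu_{21}a+\mu_{22}b,$$
where the scalar coefficients are bounded by $\|M_k\|$ and $|\mu_{21}|$ is given by (\ref{leak}). The first equation gives
\begin{equation}\label{a}
a(\sigma)=e^{\mu_{11}\sigma}a(0)+O(\eta),\qquad0\le\sigma\le t.
\end{equation}

Suppose first that $|k_j-k|<\delta$. Then $\theta_j\le\tau(k_j)<t'$. Since $|\cdot|_j\le\|\cdot\|$, (\ref{a}) implies $\int_0^t|S(\sigma)a(0)|_j^2d\sigma=O(\eta^2)$. By (\ref{seen}), $a(0)=O(\eta)$.

Suppose next that $|k_j-k|\ge\delta$. Then $|\mu_{21}|\ge\delta/(1+|k-1|+\delta)$. Multiply the equation for $b$ by $\sigma(t-\sigma)e^{-\mu_{11}\sigma}$, integrate by parts and use (\ref{a}). This gives $\mu_{21}a(0)t^3/6=O(\eta)$, so again $a(0)=O(\eta)$.

In both cases (\ref{a}) shows that $a(\sigma)=O(\eta)$ on $[0,t]$. Multiplying the equation for $b$ by $t-\sigma$ and integrating by parts, we obtain $b(0)=O(\eta)$.
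\end{proof}

\begin{remark}
Let $q=1$ or $q>2$. Particular choices of $\tau$ show that the robustness statements in \cite[Theorems 3.2 and 3.6]{MP} cannot be strengthened in the ways listed in the introduction.

(i) Let $k_0:(0,\infty)\to(0,\infty]$ be any nondecreasing left-continuous function, and take $\tau(k)=\inf\{t:k_0(t)>|k|\}$. Then $(A^k,\Delta B)$ is exactly controllable at $t$ if and only if $|k|<k_0(t)$. So the best threshold can tend to $0$ with $t$ arbitrarily fast.

(ii) Take any numbers $\tau(n)\in[1,\infty)$ for $n=1,2,\dots$, and $\tau=1$ elsewhere. Then every closed loop is exactly controllable, but no function of $k$ and $\tau(0)$ bounds the minimal time for all $\Delta B$.

(iii) Since $V$ is injective, $\Delta B$ has dense range. Thus every closed loop is approximately controllable at every time, and the unique continuation condition of \cite{DO} does not detect $\tau$.
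\end{remark}

For the remaining exponents the same system has a different classification. In particular, the ranges of $q$ and $s$ in Theorem \ref{main} cannot be enlarged.

\begin{theorem}\label{rigid}
Let $(A^k)_{k\in\CC}$ be the closed-loop generators of (\ref{plant}), and let $1<q\le2\le s<\infty$. Then the $L^q$-control times, and also the $L^s$-observation times, are exactly the functions that equal $\infty$ on a closed set $E\subset\CC$ and $0$ outside $E$.
\end{theorem}
\begin{proof}
By Lemma \ref{dual}(ii) we need only consider observation.

\textbf{Step 1.} {\it Every closed set occurs.} For the given $\tau$, repeat the construction of $V$ with each $\xi_{j,i}$ replaced by $1/j$ times a random sign. The new operator is injective, and it is bounded into $L^s$ by Khintchine's inequality. On $H_j\otimes v_j$ its norm is $O(1/j)$, so Step 2 above applies to every $k\in E$. Inequality (\ref{sum}) holds without the terms $|a^j|_j^2$. For $k\notin E$, only the second case of Step 3 occurs, and that case uses only the term $\|b(\sigma)\|^2$ in $\eta^2$. Hence exact observability holds at every $t>0$.

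\textbf{Step 2.} {\it No other function occurs.} Let $\Delta C\in L(X,L^s)$, and let $(A^k,\Delta C)$ be exactly observable at some $t_0$. By Lemma \ref{dual}(i), it suffices to prove exact observability at an arbitrary $t>0$. For a finite sum $\phi=\sum_{n\ge n_0}e_n\otimes\phi_n$ with $\phi_n\in\CC^2$, the model output is
$$f(\sigma)=\sum_ne^{i\lambda_n\sigma}f_n(\sigma),\qquad f_n(\sigma)=\Delta C(e_n\otimes e^{\sigma M_k}\phi_n).$$
For almost every $\omega\in(0,1)$, the function $f_n(\cdot,\omega)$ lies in the two-dimensional space of solutions of $h''=(k-1)h$, on which all norms are equivalent. Put
$$g(\omega)=\Big(\sum_n\|f_n(\cdot,\omega)\|^2_{L^2(0,t)}\Big)^{1/2}.$$

By Lemma \ref{model}, the model output map on $[0,t_0]$ is bounded below on such sums if $n_0$ is large. Apply this to $\sum\varepsilon_ne_n\otimes\phi_n$ and average over random signs $\varepsilon_n$. H\"older's and Khintchine's inequalities give
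$$\|\phi\|^s\le c\int_0^{t_0}\!\!\int_0^1\mathbb E\Big|\sum_n\varepsilon_ne^{i\lambda_n\sigma}f_n(\sigma,\omega)\Big|^sd\omega\,d\sigma\le c'\|g\|_{L^s}^s.$$
Next expand $\int_0^t|f(\sigma,\omega)|^2d\sigma$. The diagonal terms add up to $g(\omega)^2$. After one integration by parts, the other terms contribute at most $c(\sum_{n\ge n_0}\gamma_n^2)^{1/2}g(\omega)^2$. By (\ref{gamma}) we can enlarge $n_0$ so that $g(\omega)\le2\|f(\cdot,\omega)\|_{L^2(0,t)}$. Since $s\ge2$, Minkowski's integral inequality gives $\|g\|_{L^s}\le2\|f\|_{L^2(0,t;L^s)}$.

Thus the model output map on $[0,t]$ is bounded below on a closed subspace of finite codimension. By Lemmas \ref{peetre} and \ref{model}, the true output map is essentially bounded below, and its kernel $\mathcal N(t)$ is finite dimensional. This holds for every $t>0$. The kernels decrease with $t$, so $\mathcal N(t')=\mathcal N(t'+h)$ for some $h>0$ with $[t',t'+h]\subset[t/2,t]$. This space is invariant under $T^k(h)$. Its elements therefore have zero output on $[0,\infty)$, and they vanish by observability at $t_0$. Hence $\mathcal N(t)=\{0\}$, and Lemma \ref{peetre} gives exact observability at $t$.
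\end{proof}

\begin{remark}
For $q=2$, Theorem \ref{rigid} shows that the exceptional gains of a scalar loop in Hilbert spaces can form a Cantor set, or the complement of an arbitrarily small open disc about $0$. The restriction to the values $0$ and $\infty$ is asserted only for the system (\ref{plant}).
\end{remark}

We turn to a boundary system whose spectrum is not at our disposal:
\begin{equation}\label{transport}
\left\{\begin{array}{ll}
z_t(x,t)+z_x(x,t)=0,&0<x<1,\ t>0,\\
z(0,t)=\rho z(1,t),&t>0.
\end{array}\right.
\end{equation}
It arises from the regular system with input $z(0,t)-z(1,t)$ and output $z(1,t)$ through the gain $k=\rho-1$. We use $\rho$ as the parameter and write $T_\rho$ for the semigroup on $X=L^2(0,1)$. Then $T_1$ is the periodic shift, and
$$T_\rho(\sigma)=(\rho1_{(0,\sigma)}+1_{(\sigma,1)})T_1(\sigma),\qquad0\le\sigma\le1.$$
Conditions (H1) and (H2) hold, with $(Jz)(x)=\overline{z(1-x)}$.

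\begin{theorem}\label{loop}
Let $K\subset\CC\setminus\{0\}$ be compact, $q\in\{1\}\cup(2,\infty]$ and $s\in[1,2)\cup\{\infty\}$. For the family (\ref{transport}) with $\rho\in K$, the $L^q$-control times, and also the $L^s$-observation times, are exactly the upper semicontinuous functions $\tau:K\to[0,1)\cup\{\infty\}$.
\end{theorem}
\begin{proof}
Since $T_\rho(1)=\rho I$, inequality (\ref{obs}) holds at $t=1$ as soon as it holds at some time. So Lemma \ref{dual}(i) gives necessity. Conversely, given $\tau$, we construct an injective $V\in L(X,L^2)$ as in Lemma \ref{dual}(iii). If $\tau\equiv0$, let $V$ take an orthonormal basis to random signs. Otherwise define $E^0_\theta\subset E_\theta\subset K$ as in the proof of Theorem \ref{main}. Let $(\theta_j,\rho_j)_{j\ge1}$ list all pairs $(\theta,\rho')$ with $\theta\in(0,1)$ rational and $\rho'\in E_\theta^0$, each infinitely often.

\textbf{Step 1.} {\it The blocks.} Fix $j$, and put $r=j+1$ and $N=r^4$. For signs $\epsilon_0,\dots,\epsilon_{N-1}$, the functions
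$$\psi_l(x)=N^{-1/2}\sum_{n=0}^{N-1}\epsilon_ne^{2\pi in(x-l/N)},\qquad0\le l<N,$$
form an orthonormal basis of $\mathcal P_j={\rm span}\{e^{2\pi inx}:0\le n<N\}$, which $T_1(1/N)$ permutes cyclically. For $f=\sum a_l\psi_l$ write $\|f\|_*=\sum|a_l|$. We have
\begin{equation}\label{shift}
\langle T_1(\sigma)\psi_l,\psi_m\rangle=D_N\Big(\frac{m-l}N-\sigma\Big),\qquad\|T_1(\sigma)f\|_*\le c_0\log N\,\|f\|_*.
\end{equation}
For $0<|h|<N$, the $h$th Fourier coefficient of $\psi_l\overline{\psi_m}$ is a linear combination of the products $\epsilon_n\epsilon_{n+h}$ with coefficients of modulus $1/N$. If the $\epsilon_n$ are independent random signs, so are these products for each fixed $h$. By Hoeffding's inequality and a union bound, we can fix the signs so that all these Fourier coefficients are $O(\sqrt{\log N/N})$. The Fourier coefficients of $1_{(0,\sigma)}$ are $O(1/|h|)$. Hence, with an absolute constant $c$,
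\begin{equation}\label{equi}
\Big|\int_0^\sigma|f|^2dx-\sigma\|f\|^2\Big|\le cN^{-1/2}(\log N)^{3/2}\|f\|_*^2,\qquad f\in\mathcal P_j,\quad0\le\sigma\le1.
\end{equation}
Call $l$ {\it hidden} if $l\le\theta_jN$. Let $\Sigma_j$ be the set of linear combinations of at most $r$ functions $\psi_l$ with hidden indices.

\textbf{Step 2.} {\it Construction of $V$.} Let $I_j$ be multiplication by $e^{2\pi in_jx}\rho_j^{-x}$, where $n_j$ is an integer and powers are principal. Since $K$ is compact, $I_j$ and $I_j^{-1}$ are uniformly bounded. For $0\le\sigma\le1$,
\begin{equation}\label{conj}
T_\rho(\sigma)I_jf=e^{-2\pi in_j\sigma}\rho_j^\sigma I_j\big(\chi_\sigma T_1(\sigma)f\big),\qquad\chi_\sigma=\frac\rho{\rho_j}1_{(0,\sigma)}+1_{(\sigma,1)}.
\end{equation}
Put $X_j=I_j\mathcal P_j$. The Riemann--Lebesgue lemma holds uniformly on compact subsets of $L^1$. By (\ref{conj}) we can therefore choose the $n_j$ inductively so that
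\begin{equation}\label{orth}
|\langle T_\rho(\sigma)y_i,T_\rho(\sigma')y_j\rangle|\le8^{-j}\|y_i\|\|y_j\|
\end{equation}
for all $i<j$, $y_i\in X_i$, $y_j\in X_j$, $\rho\in K$ and $\sigma,\sigma'\in[0,1]$. In particular, $\|\sum y_j\|^2$ is comparable to $\sum\|y_j\|^2$.

On $X_j$, let $VI_j\psi_l$ be a variable of order $r$ if $l$ is hidden, and a random sign otherwise. On the orthogonal complement of all the $X_j$, let $V$ take an orthonormal basis to random signs. All these variables are chosen independent. Then $V:X\to L^2$ is bounded and injective. By Lemma \ref{sparse}(ii) and (iii),
\begin{equation}\label{distance}
\dist(y,\Sigma)\le c\|Vy\|_{L^1},\qquad\Sigma=\Big\{\sum_jI_jf_j:f_j\in\Sigma_j,\ \sum_j\|f_j\|^2<\infty\Big\}.
\end{equation}

\textbf{Step 3.} {\it The minimal time is at least $\tau(\rho)$.} Let $t<\theta<\min\{\tau(\rho),1\}$ with $\theta$ rational, and let $\rho'\in E^0_\theta$. Let $j\to\infty$ with $(\theta_j,\rho_j)=(\theta,\rho')$, and take $l=\lfloor N(\theta-t)/2\rfloor$. For $\sigma\le t$, the non-hidden coordinates of $T_1(\sigma)\psi_l$ are $O(1/N)$, by (\ref{shift}) and (\ref{dirichlet}). So (\ref{conj}) and Lemma \ref{sparse}(i) give
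$$\sup_{0\le\sigma\le t}\|VT_{\rho'}(\sigma)I_j\psi_l\|_{L^1}=O\big(r^{-1/2}\log N+N^{-1/2}\big)\to0.$$
Exact observability at $t$ fails for $\rho'$, and by density for $\rho$. Thus the minimal time is at least $\min\{\tau(\rho),1\}$. If $\tau(\rho)=\infty$, it is infinite by the necessity part.

\textbf{Step 4.} {\it An estimate on each block.} Let $\tau(\rho)<t'<t<1$. We claim that there is $c_1>0$ such that, for all large $j$,
\begin{equation}\label{escape}
\int_0^t\dist\big(\chi_\sigma T_1(\sigma)f,\Sigma_j\big)^2d\sigma\ge c_1\|f\|^2,\qquad f\in\Sigma_j.
\end{equation}
Choose $0<\delta<\frac12\sqrt{t-t'}$ such that $\tau(\rho')<t'$ whenever $\rho'\in K$ and $|\rho/\rho'-1|<\delta$. Write $\mu=\rho/\rho_j$.

If $|\mu-1|<\delta$, then $\theta_j<t'$. Write $\sigma=\sigma_0+m/N$ with $0\le\sigma_0<1/N$ and $0\le m<\lfloor Nt\rfloor$. Each coordinate of $T_1(\sigma_0)f$ is moved to a hidden position for at most $Nt'+1$ values of $m$. Therefore
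$$\int_0^t\dist(T_1(\sigma)f,\Sigma_j)^2d\sigma\ge(t-t'-2/N)\|f\|^2.$$
Since $|\chi_\sigma-1|\le\delta$, (\ref{escape}) follows.

If $|\mu-1|\ge\delta$, put $f_\sigma=T_1(\sigma)f$. As $0\in\Sigma_j$, the distance can be computed using only those $g\in\Sigma_j$ with $\|g\|\le2\|\chi_\sigma f_\sigma\|$. Then $\|g\|_*$ and $\|f_\sigma\|_*$ are $O(\sqrt r\log N)\|f\|$. By (\ref{equi}),
\begin{align*}
\|\chi_\sigma f_\sigma-g\|^2&=\int_0^\sigma|\mu f_\sigma-g|^2dx+\int_\sigma^1|f_\sigma-g|^2dx\\
&\ge\sigma\|\mu f_\sigma-g\|^2+(1-\sigma)\|f_\sigma-g\|^2-O\big(N^{-1/4}(\log N)^{7/2}\big)\|f\|^2\\
&\ge\big(\sigma(1-\sigma)\delta^2-o(1)\big)\|f\|^2,
\end{align*}
uniformly as $j\to\infty$. Again (\ref{escape}) follows.

\textbf{Step 5.} {\it The minimal time is at most $\tau(\rho)$.} Keep $t$ as in Step 4, and let $y=\sum_{j>j_0}y_j\in\Sigma$ with $y_j\in I_j\Sigma_j$. To compute $\dist(T_\rho(\sigma)y,\Sigma)$ we need only those $g=\sum_jg_j\in\Sigma$ with $\|g\|=O(\|y\|)$. Expand $\|T_\rho(\sigma)y-g\|^2$, discard the nonnegative term $\|\sum_{j\le j_0}g_j\|^2$, and bound the remaining cross terms by (\ref{orth}). This gives
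$$\|T_\rho(\sigma)y-g\|^2\ge\sum_{j>j_0}\|T_\rho(\sigma)y_j-g_j\|^2-c\|y\|^2\sum_{j>j_0}j8^{-j}.$$
For $j_0$ large, (\ref{conj}), (\ref{distance}) and (\ref{escape}) now yield $c_2>0$ such that all these $y$ satisfy
\begin{equation}\label{tail}
\int_0^t\|VT_\rho(\sigma)y\|_{L^1}^2d\sigma\ge c_2\|y\|^2.
\end{equation}

Suppose that exact observability fails at some $t''>t$. By Lemma \ref{peetre}, there is a weakly null sequence of unit vectors $x^n$ whose outputs tend to $0$ in $L^2(0,t'';L^1)$. Along a subsequence, $VT_\rho(\sigma_1)x^n\to0$ in $L^1$ for some $\sigma_1\in(0,t''-t)$. By (\ref{distance}) there are $y^n\in\Sigma$ with $y^n-T_\rho(\sigma_1)x^n\to0$. They are weakly null, so their first $j_0$ components tend to $0$ and may be deleted. Their norms stay away from $0$, because $T_\rho(\sigma_1)$ is invertible, while their outputs on $[0,t]$ tend to $0$. This contradicts (\ref{tail}). Since $t$ can be taken arbitrarily close to $\tau(\rho)$, the theorem follows.
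\end{proof}

\begin{example}
Consider the string with a boundary damper
$$\left\{\begin{array}{ll}
w_{tt}(x,t)=w_{xx}(x,t),&0<x<\frac12,\ t>0,\\[1mm]
w(0,t)=0,\quad w_x(\frac12,t)=-kw_t(\frac12,t),&t>0,
\end{array}\right.$$
in the energy space $\{w\in H^1(0,\frac12):w(0)=0\}\times L^2(0,\frac12)$, where $k$ ranges over a compact subset of $\CC\setminus\{-1,1\}$. Set
$$z(x,t)=\left\{\begin{array}{ll}
(w_x+w_t)(\frac12-x,t),&0<x<\frac12,\\[1mm]
(w_x-w_t)(x-\frac12,t),&\frac12<x<1.
\end{array}\right.$$
This is an isomorphism of the energy space onto $L^2(0,1)$ that does not depend on $k$. It transforms the string into (\ref{transport}) with $\rho=(k-1)/(k+1)$, which is a continuous injective function of $k$. So for $q$ and $s$ as in Theorem \ref{loop}, the $L^q$-control times and $L^s$-observation times of the string are exactly the upper semicontinuous functions of $k$ with values in $[0,1)\cup\{\infty\}$.

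For instance, let $E\subset[\frac14,\frac12]$ be a Cantor set. There is a bounded operator from the energy space to $L^1$ through which the string is exactly observable at every time when $k\in[0,\frac12]\setminus E$, and precisely at the times $t>k$ when $k\in E$.
\end{example}

\end{document}
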